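# Optimal channel MSE versus training fraction in regularized semi-blind estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the optimal asymptotic mean square error (MSE) of the regularized semi-blind subspace estimator depends on the amount of training. The channel has one input, a fixed number $N\ge2$ of outputs and $K$ i.i.d. Rayleigh taps. A long frame carries $\ell$ pilots and $p\ge\ell$ data symbols, and the noise variance $\sigma^2$ is bounded. When the regularizing coefficient, the window and the subspace weighting are optimized, the MSE averaged over channels is within constant factors of
$$\frac{\sigma^2}{\ell}+\frac{\sigma^2K}{\ell^{1/N}p^{1-1/N}},$$
uniformly in $K$ and $p/\ell$. In the high-SNR limit we obtain exact asymptotics. If $1\ll p/\ell\ll K^{N/(N-1)}$, the ratio of the MSE to the second term converges to a deterministic constant, and the dependence on the regularizing coefficient converges to an explicit quasi-convex curve. At the upper end of this range, we prove a limit theorem in distribution for the MSE and for the smallest eigenvalues of the blind information matrix.

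**Index terms:** Asymptotic analysis, channel estimation, Hankel operator, random Toeplitz matrix, regularization, semi-blind estimation.

## I. Introduction

Semi-blind estimators add a blind criterion to a least-squares fit on the pilots, so that a frame can carry less training. Buchoux *et al.* [2] computed the asymptotic MSE of such an estimator. Kammoun, Abed-Meraim and Affes [1] studied its dependence on the regularizing coefficient. They also pointed to the underlying design question: how does the optimal MSE depend on the percentage of training?

The formulas of [1], [2] and the Cramér–Rao bounds of [3] answer this one channel at a time, through the eigenvalues of a structured matrix. Large-system bounds are known for massive MIMO [4]. For long convolutive channels, the obstacle is the poor conditioning of the blind criterion. Lee, Krahmer and Romberg [5] report a relative spectral gap of $4.7\times10^{-5}$ for a closely related criterion with four random channels of length 256. Deterministic bounds for Sylvester matrices, such as those in [6], depend on root separation and can be exponentially small.

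We solve the design problem for i.i.d. Rayleigh taps. As in [1], [2], the frame length tends to infinity first. For long channels at high SNR, a small training fraction $\tau$ multiplies the MSE of an all-pilot frame by a factor asymptotic to $(c_N/N)\tau^{-1/N}$, where $0<c_N<\infty$. The order $\tau^{-1/N}$ holds at every fixed SNR. These results concern subspace criteria, and do not limit methods that exploit the symbol alphabet or spectrum.

Mathematically, we prove a Weyl law and a limit theorem at the lower spectral edge of a random block Toeplitz matrix. Several ideas are borrowed. We run the generalized Schur algorithm [7] on Gaussian data, in the spirit of [8]. We treat Bezout equations by Wolff's $\bar\partial$ method (see [9]), and Hankel operators by an estimate of Peller's type [10]. Concentration comes from the Maurey–Pisier rotation [11]. Identifying an effective matrix from its isotropy and determinant is reminiscent of [12].

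Section II describes the estimator, Section III states the results and Section IV proves them. Section V concludes, and four lemmas are proved in the appendices.

**Notation:** Superscripts $*$ and $+$ denote adjoint and pseudo-inverse. Integrals over circles are normalized, $P[\cdot]$ is the Poisson integral from the unit circle $\mathbb T$ to the disc $\mathbb D$, and $dA$ is area. We write $|\cdot|$ for Euclidean and matrix operator norms, $\|\cdot\|$ for $L^2$ and $\ell^2$ norms, and $\|\cdot\|_{S_\rho}$ for Schatten norms. For random $Y$, $\|Y\|_\nu=(\mathbb E|Y|^\nu)^{1/\nu}$, and $Y\preceq a$ means $\|Y\|_\nu\le C_\nu a$ for all finite $\nu$. Constants may depend on $N$ and on fixed exponents. Finally,
$$\alpha=1-\frac1N,\qquad \vartheta=\frac1{2(N-1)},\qquad\text{so that}\quad \frac1{2\alpha}=\frac12+\vartheta .$$

## II. The regularized semi-blind estimator

The received vector is $y_k=\sum_{l=0}^Lh_lx_{k-l}+n_k\in\mathbb C^N$, with $K=L+1\ge2$ taps. The noise is white circular Gaussian with variance $\sigma^2$. The data symbols are i.i.d., centered and independent of the noise, with unit power and finite fourth moment. The pilot matrix satisfies $\mathbf S^*\mathbf S/\ell\to I$, and $p/\ell\to\gamma$.

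Let $\mathcal T(h)$ be the $NM\times(M+L)$ filtering matrix of a window of $M\ge K$ samples. Let $\Pi_M$ project onto the orthogonal complement of its range, and let $\hat\Pi_M$ be the noise projector of the sample covariance. Given a weighting matrix $\mathbf W\ge0$ as in [13], the estimate minimizes
$$\|y-\mathbf Sg\|^2+\lambda p\,g^*\hat Qg,\qquad g^*\hat Qg=\operatorname{Tr}\big(\mathcal T(g)^*\hat\Pi_M\mathcal T(g)\mathbf W\big).$$
The trace of its asymptotic covariance has the form given in [1], [2]:
$$\mathrm{MSE}=\frac{\sigma^2}{\ell}\operatorname{Tr}\big\{(I+\lambda\gamma Q)^{-1}(I+\lambda^2\gamma\mathcal M)(I+\lambda\gamma Q)^{-1}\big\}.\tag{1}$$
Here $Q=\lim\hat Q$, and $\sigma^2\mathcal M$ is the asymptotic covariance of $\sqrt p\,\hat Qh$. We write $\mathrm{MSE}^\star$ for the infimum of (1) over $\lambda$, $M$ and $\mathbf W$.

Identify $h$ with the polynomial $\sum h_lz^l$, and put $\Pi=I-hh^*/|h|^2$ on $\mathbb T$. For a positive function $\omega$, define the $NK\times NK$ matrix $T_\omega$ by
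$$g^*T_\omega g=\int_{\mathbb T}\omega\,|\Pi g|^2 .$$
Let $0=d_0\le d_1\le\dots\le d_{NK-1}\le1$ be the eigenvalues of $T=T_1$. Set
$$\mathcal E_K(\gamma,\lambda)=\sum_j\frac{1+\lambda^2\gamma d_j}{(1+\lambda\gamma d_j)^2},\qquad \mathcal E_K(\gamma)=\mathcal E_K(\gamma,1)=\operatorname{Tr}(I+\gamma T)^{-1}.$$

**Lemma 1.** *Suppose that $h(z)$ has no zero and $h_L\ne0$. With $\omega=|h|^2/(|h|^2+\sigma^2)$,*
$$\mathcal E_K(\gamma)\le \ell\,\mathrm{MSE}^\star/\sigma^2\le\operatorname{Tr}(I+\gamma T_\omega)^{-1}.\tag{2}$$
*For $\mathbf W=I$ and coefficient $\lambda/M$, the quantity $\ell\,\mathrm{MSE}/\sigma^2$ tends to $\mathcal E_K(\gamma,\lambda)$ as $\sigma\to0$ and then $M\to\infty$.*

*Proof.* See Appendix A.

By (2), $\mathcal E_K(\gamma)$ is the limit of $\ell\,\mathrm{MSE}^\star/\sigma^2$ as $\sigma\to0$ for a fixed channel. This is what we mean by the high-SNR limit.

We do not use Theorem 4 of [1], which needs further hypotheses. In the notation of that paper, take $(d_1,d_2)=(9,1/9)$ and $c_i=d_i^2$. The sum is then $1.64$ at $x=1$, but below $1.48$ at both $x=1/9$ and $x=9$.

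## III. Training law for the mean square error

From now on, $N\ge2$ is fixed and the taps $h_l$ are independent $\mathcal{CN}(0,I_N/K)$ vectors. The hypotheses of Lemma 1 hold almost surely. Put
$$m=K\gamma^{-\alpha}.$$

**Theorem 1.**

*(a) For every $\sigma_0>0$ there is $C=C(N,\sigma_0)$ such that, for all $K\ge2$, $\gamma\ge1$ and $0<\sigma\le\sigma_0$,*
$$C^{-1}(1+m)\le\mathbb E\big[\ell\,\mathrm{MSE}^\star/\sigma^2\big]\le C(1+m).$$

*(b) There is $c_N\in(0,\infty)$ such that, whenever $\gamma\to\infty$ and $m\to\infty$,*
$$\mathcal E_K(\gamma)/m\to c_N\quad\text{in }L^1 .$$
*In the same regime, for every fixed $\lambda>0$,*
$$\frac{\mathcal E_K(\gamma,\lambda)}{\mathcal E_K(\gamma)}\to(1-\alpha)\lambda^{-\alpha}+\alpha\lambda^{1-\alpha}\quad\text{in probability}.$$

*(c) Fix the training fraction $\tau=1/(1+\gamma)$. As $K\to\infty$, the high-SNR ratio of $\mathrm{MSE}^\star$ to the all-pilot error $\sigma^2NK/(\ell+p)$ converges in $L^1$ to a number $\beta(\tau)$. Moreover,*
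$$\beta(\tau)\sim(c_N/N)\,\tau^{-1/N}\qquad(\tau\to0).$$

Thus a large tolerated loss $\beta$ requires the training fraction $\tau\sim(c_N/N\beta)^N$. Each further 3 dB of tolerated error divides the training by $2^N$.

**Theorem 2.**

*(a) If $j\to\infty$ and $j/K\to0$, then in probability*
$$d_j\,(K/j)^{N/(N-1)}\to\Big(\frac{\pi\alpha}{c_N\sin\pi\alpha}\Big)^{N/(N-1)}.$$

*(b) As $K\to\infty$, the sequence $\big(K^{-N/(N-1)}/d_j\big)_{j\ge1}$, padded with zeros, converges in distribution in $\ell^1$. Its limit $(\Lambda_j)$ has almost surely positive entries. In particular, for $t>0$,*
$$\mathcal E_K\big(tK^{N/(N-1)}\big)\ \Rightarrow\ 1+\sum_{j\ge1}\frac{\Lambda_j}{t+\Lambda_j}.$$

The proof has five steps.

- We express $T^+$ through two Hankel operators, one for each end of the channel.
- We bound their symbols with the Schur algorithm, which produces the exponent $\vartheta$.
- We deduce matching upper and lower bounds.
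- We show that, for a given $m\ll K$, the rescaled spectrum hardly depends on $K$.
- We combine this with the existence of a limiting eigenvalue distribution.

## IV. Analysis and properties of $T$

Put $f=\sqrt K\,h^{T}$, a row polynomial with standard complex Gaussian coefficients. Its reversal $\tilde f(z)=z^Lf(1/z)$ has the same law. For $z\in\mathbb D$, write
$$r=|z|,\qquad s=\frac1{1-r},\qquad\mu=\min(s,K).$$
Fix exponents $2\alpha<\rho<\rho'<\min(2,2N/3)$. Note that $\rho>1$.

### A. Closed-form expression for $T^+$

Let $F$ be a row of $N$ polynomials with no common zero. A *frame* of $F$ is an $N\times(N-1)$ matrix $\Theta$, holomorphic and of full rank near $\overline{\mathbb D}$, with $F\Theta=0$ and $\Theta^*\Theta=I$ on $\mathbb T$.

To construct one, choose a polynomial matrix $[u_0,\Xi]$ of determinant one with $Fu_0=1$ and $F\Xi=0$. By Cramer's rule and Cauchy–Binet, $\det\Xi^*\Xi=|F|^2$. The matrix Fejér–Riesz theorem gives a polynomial $O$, invertible on $\overline{\mathbb D}$, with $O^*O=\Xi^*\Xi$ on $\mathbb T$. Take $\Theta=\Xi O^{-1}$.

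This frame has a holomorphic left inverse, so the $H^2$ solutions of $Fu=0$ form $\Theta H^2$. By the maximum principle, frames are unique up to a constant unitary factor, and $|\Theta|\le1$.

The function $q=\det O$ is outer, with $|q|=|F|$ on $\mathbb T$. Put $F^+=F^*/|F|^2$ and $b=-\Theta^+\bar\partial F^+$. Then $\Theta b=-\bar\partial F^+$, and
$$\det\Theta^*\Theta=\frac{|F|^2}{|q|^2},\qquad|\Theta^+|\le|\Theta|^{N-2}\frac{|q|}{|F|},\qquad|b|\le|\Theta^+|\frac{|F'|}{|F|^2}.\tag{3}$$

For $a:\mathbb D\to\mathbb C^{N-1}$, define the Hankel operator
$$H_aw=\Big(\frac1\pi\int_{\mathbb D}z^ja(z)w(z)\,dA\Big)_{j\ge0}.$$
Let $w$ be holomorphic near $\overline{\mathbb D}$. The solution $u=u_0w$ of $Fu=w$ decomposes orthogonally at each point as
$$u=F^+w+\Theta\psi,\qquad\bar\partial\psi=bw.\tag{4}$$
By Stokes' formula, the negative Fourier coefficients of $\psi$ on $\mathbb T$ are $H_bw$. Adding an element of $\Theta H^2$ changes the other coefficients at will. The solution of least norm therefore has the form (4) with only negative frequencies in $\psi$, and
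$$\|u\|^2=\big\|w/|F|\big\|^2+\|H_bw\|^2.\tag{5}$$
Likewise, if $o$ is holomorphic and zero-free near $\overline{\mathbb D}$, there is a solution $F^+w+o\Theta\psi$ with $\|\psi\|=\|H_{b/o}w\|$.

Let $\mathcal W\subset L^2(\mathbb T;\mathbb C^N)$ consist of the functions with frequencies in $[-L,0]$, and let $\mathcal Z=\{U\in L^2:fU=0\}$. Complex conjugation identifies $T_\omega$ with $P_{\mathcal W}\,\omega P_{\mathcal Z}P_{\mathcal W}$. Hence, on its range,
$$v^*T_\omega^+v=\min\Big\{\int_{\mathbb T}|U|^2/\omega:\ U\in\mathcal Z,\ P_{\mathcal W}U=v\Big\}.\tag{6}$$

An extension $U$ can exist only if $fv$ has no constant term. This condition defines a hyperplane $\mathcal V\subset\mathcal W$. For $v\in\mathcal V$, write
$$fv=\zeta w(\zeta)+\zeta^{-1}\tilde w(1/\zeta),\qquad U=v-\zeta u(\zeta)-\zeta^{-K}\tilde u(1/\zeta).$$
Then $fU=0$ if and only if $fu=w$ and $\tilde f\tilde u=\tilde w$. Both equations are solvable, so the range is $\mathcal V$. Equations (5) and (6) now give the following.

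**Lemma 2.** *Let $b,\tilde b$ correspond to $f,\tilde f$, and set*
$$Rv=\frac{(w,\tilde w)}{\sqrt{NK}},\qquad\mathbf H_K=K^{-\vartheta}(H_b\oplus H_{\tilde b}),\qquad X_0v=\gamma^{-1/2}\Big(v,\frac w{|f|},\frac{\tilde w}{|\tilde f|}\Big).$$
*The numbers $(\gamma d_j)^{-1/2}$, $j\ge1$, are the singular values of*
$$X_{K,m}:\ v\mapsto\big(X_0v,\ \sqrt N\,m^{1/(2\alpha)}\mathbf H_KRv\big).$$

Since $w(z)=\sum_i\big(\sum_{k\ge1}f_{i+k}z^{k-1}\big)v_{-i}$, the functional $v\mapsto w(z)$ has norm $\preceq\sqrt{K\mu}$. This includes $z\in\mathbb T$, where $\mu=K$.

### B. Moment estimates

Say that a random row $F=\sum_{i<K}F_iz^i$ has *type $k$* if the following hold for some $\sigma$-field $\mathcal F$.

- $F_0$ is $\mathcal F$-measurable, and $|F_0|^2$ is Gamma distributed with shape $N+(N-1)k$.
- Given $\mathcal F$, the other coefficients are jointly centered circular Gaussian with covariance at most $I$, and $(F_1,\dots,F_{K-k-1})$ is standard.

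The standard coefficients are then independent of everything else. The row $f$ has type $0$.

One Schur step sets
$$e=F_0^*/|F_0|,\qquad B(z)=I-(1-z)ee^*,$$
and replaces $F$ by $FB/z$. The new coefficients are $F_iee^*+F_{i+1}(I-ee^*)$. If $k\le K-2$, the constant term thus gains an independent standard Gaussian vector orthogonal to itself, and the remaining coordinates are rearranged isometrically. So the new row has type $k+1$.

Since $e^*\Theta(0)=0$, the matrix $B^{-1}\Theta$ is holomorphic, and it is a frame of the new row. The function $|q|$ does not change. We write $e_j,B_j$ for the quantities at type $j$.

**Lemma 3.** *Let $F$ have type $k\le K/4$. For $\max(k,1)\le J\le K-1$,*
$$|B_k(z)\cdots B_{J-1}(z)|\preceq\big((k+s)/J\big)^\vartheta.\tag{7}$$
*Moreover, at the point $z$ and for $\nu<2N$,*
$$|\Theta|\preceq\Big(\frac{k+\mu}K\Big)^{\vartheta},\quad|q|\preceq\sqrt K,\quad|F'|\preceq\mu^{3/2},\quad\big\|1/|F|\big\|_\nu\lesssim(k+\mu)^{-1/2}.\tag{8}$$

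*Proof.* See Appendix B.

Combine (3), (8) and Hölder's inequality, using $3\rho'<2N$ and $(N-1)\vartheta=1/2$. This gives
$$\big\||b||\Theta|\big\|_{\rho'}\lesssim\frac{\mu^{3/2}}{k+\mu},\qquad\text{and for }k=0,\quad\|b\|_{\rho'}\lesssim K^\vartheta s^{1/2-\vartheta}.\tag{9}$$

### C. Upper and lower bounds

Let $\phi(X)$ be the sequence obtained by applying $t\mapsto t/\sqrt{1+t^2}$ to the decreasing singular values of $X$. Put
$$\Phi(X)=\|\phi(X)\|^2,\qquad\Delta(X,Y)=\|\phi(X)-\phi(Y)\|.$$
Then $\mathcal E_K(\gamma)=1+\Phi(X_{K,m})$. We use three inequalities:
$$\Phi(X)\le\|X\|_{S_t}^t\ \ (0<t\le2),\qquad\Phi(X+Y)\le\Phi(X)+\operatorname{rank}Y,\qquad\Delta(X,Y)^2\lesssim\Phi(X-Y).\tag{10}$$
The second is Weyl interlacing. For the third, split $X-Y$ at singular value $1$. Apply interlacing to the large part and Mirsky's inequality to the small part. It follows that $\Phi(X+Y)\lesssim\Phi(X)+\Phi(Y)$.

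**Lemma 4.** *Suppose that $\|a(z)\|_{\rho'}\lesssim s^{1/2-\vartheta}$. Let $R$ be a random operator into $H^2$ such that $v\mapsto(Rv)(z)$ has norm $y(z)\preceq\sqrt s$. Let $H_a^{(J)}$ keep only the rows $j\ge J$ of $H_a$. Then, for $J\ge0$ and $m>0$,*
$$\mathbb E\|H_a^{(J)}R\|_{S_\rho}^\rho\lesssim(J+1)^{1-\rho/(2\alpha)},\qquad\mathbb E\,\Phi\big(m^{1/(2\alpha)}H_aR\big)\lesssim m.$$

*Proof.* Let $\Psi$ be a function on $|z|=r$ whose values are matrices with at most $N$ rows. Consider the map from $\Psi$ to the block column $(\int z^j\Psi)_{j\ge J}$. Its norm from $L^1$ to $S_1$ is $\lesssim r^J\sqrt s$. By Parseval, its norm from $L^2$ to $S_2$ is at most $r^J$. Complex interpolation gives
$$\Big\|\Big(\int z^j\Psi\Big)_{j\ge J}\Big\|_{S_\rho}\lesssim r^Js^{1/\rho-1/2}\|\Psi\|_{L^\rho}.\tag{11}$$

Integrate over $r$, with $dr=ds/s^2$. By Minkowski's inequality,
$$\big(\mathbb E\|H_a^{(J)}R\|_{S_\rho}^\rho\big)^{1/\rho}\lesssim\int_1^\infty e^{-J/s}s^{1/\rho-1/(2\alpha)-1}\eta(s)\,ds,\tag{12}$$
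where $\eta(s)=s^{\vartheta-1}\big(\mathbb E\int_{|z|=r}|a|^\rho y^\rho\big)^{1/\rho}$. Hölder's inequality shows that $\eta$ is bounded. Since $\rho>2\alpha$, the first claim follows. For the second, take $J=\lfloor m\rfloor$ and apply (10). ∎

Hölder's inequality also gives $\mathbb E\|X_0\|_{S_2}^2\lesssim K/\gamma=m\gamma^{-1/N}$. With (9) and Lemma 4, we obtain
$$\mathbb E\,\Phi(X_{K,m})\lesssim m\qquad(0<m\le K).\tag{13}$$

**Lemma 5.** *For every $\delta>0$ there is $C_\delta$ such that, for all $K$ and $1\le j<NK$,*
$$\mathbb P\big(d_j>C_\delta(j/K)^{1/\alpha}\big)\le\delta.$$

*Proof.* See Appendix C.

*Proof of Theorem 1(a).* Take $j=\lfloor cm\rfloor$ with $c$ small. By Lemma 5, $d_j\le1/\gamma$ with probability at least $1/2$. Thus $\mathbb E\,\mathcal E_K(\gamma)\ge1+j/4$, and (2) gives the lower bound.

For the upper bound, let $\omega'=\omega+1/\gamma$. Since $\gamma T_{\omega'}\le\gamma T_\omega+I$,
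$$\operatorname{Tr}(I+\gamma T_\omega)^{-1}\le2\operatorname{Tr}(I+\gamma T_{\omega'})^{-1}.$$
Let $q_1$ be outer with $|q_1|^2=|f|^2+K\sigma^2$ on $\mathbb T$, and put $o=q/q_1$, so that $|o|^2=\omega$. In (6), use the solution $f^+w+o\Theta\psi$ and its analogue for $\tilde f$. This bounds $\gamma^{-1}T_{\omega'}^+$ by $5Y^*Y$, where $Y$ is $X_{K,m}$ with two changes.

First, $b$ becomes $b/o$, and similarly for $\tilde b$. This replaces $q$ by $q_1\preceq\sqrt K$ in (3), so Lemma 4 still applies.

Second, $X_0$ is multiplied by $\omega'^{-1/2}$, and $1/\omega'\le\gamma^{1/N}\omega^{-\alpha}$. The highest negative power of $|f|$ in its squared $S_2$ norm is then $2+2\alpha<2N$. By Hölder's inequality, that squared norm has mean $\lesssim\gamma^{1/N}K/\gamma=m$.

Hence $\mathbb E\,\Phi(Y)\lesssim m$, and (2) concludes. ∎

### D. Comparison of two channel lengths

After $k$ Schur steps from $f$, we have $\Theta=V_k\Theta^{(k)}$ with $V_k=B_0\cdots B_{k-1}$. Both $V_k$ and $e_k$ depend only on $f_0,\dots,f_k$. The next lemma shows that all the other taps contribute, asymptotically, only a deterministic scalar. Put
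$$\chi=\exp\mathbb E\log|f_0|^2,\qquad\kappa=\Big(\frac{(N-1)k}{\chi K}\Big)^\vartheta .$$

**Lemma 6.** *Let $E$ be an isometry from $\mathbb C^{N-1}$ onto $e_k^\perp$. The frame can be chosen, independently of $s$, so that*
$$\mathbb E\int_{|z|=r}\big|\kappa^{-1}\Theta^{(k)}-E\big|^2\to0$$
*uniformly as $s/k\to0$ and $k/K\to0$.*

*Proof.* See Appendix D.

Couple all channel lengths using two independent infinite Gaussian sequences. The first $\lceil K/2\rceil$ coefficients of $f$ come from one sequence. The others, read backwards, come from the second.

**Lemma 7.** *For every $\varepsilon>0$ there is $A$ such that, for all $m\ge1$ and $K,K'\ge Am$,*
$$\mathbb E\,\Delta(X_{K,m},X_{K',m})^2\le\varepsilon m.$$

*Proof.* We choose $\delta$ small, then $D$ large, then $A$ large. Put $Y_K=\sqrt Nm^{1/(2\alpha)}\mathbf H_K$ and $J=\lceil Dm\rceil$. Let $P_J$ keep the first $J$ coefficients in each copy of $H^2$. We make four replacements, and bound the cost of each in $\mathbb E\Delta^2$ using (10).

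*1. Removing $X_0$* costs $O(m\gamma^{-1/N})$, and $\gamma\ge A^{1/\alpha}$.

*2. Replacing $R$ by $P_JR$.* The evaluation functionals of $(I-P_J)R$ have norm $\preceq r^J\sqrt s$. By (12), the cost is $O(mD^{1-\rho/(2\alpha)})$.

*3. Replacing $Y_KP_JR$ by $Y_KP_J$.* The former has the singular values of $Y_KC^{1/2}$, where $C=P_JRR^*P_J$. Before restriction to $\mathcal V$, the entries of $C$ are
$$\frac1{NK}\sum_{i=0}^Lf_{i+l}f_{i+l'}^*,\qquad1\le|l|,|l'|\le J.$$
They have mean $\delta_{ll'}(1-|l|/K)$ and variance $O(1/K)$. Restriction to $\mathcal V$ changes an entry by at most $|\sum_if_{i+l}f_i^*|/(NK)$. Hence $\mathbb E\|C-P_J\|_{S_2}^2\lesssim J^2/K$. Splitting the spectrum of $C-P_J$ at modulus $\delta$ gives
$$\Phi\big(Y_K(C^{1/2}-P_J)\big)\le\delta^{-2}\|C-P_J\|_{S_2}^2+\Phi(\delta Y_K).$$
By Lemma 4, the cost is $O\big(m(\delta^{-2}D^2/A+\delta^{2\alpha})\big)$.

*4. Replacing $Y_K$ by $Y_{K'}$.* Take $k=\lfloor\sqrt A\,m\rfloor$. The two channels share $V_k$ and $e_k$, so we may use the same $E$ in Lemma 6. The following estimates hold in probability as $A\to\infty$, at a uniform random point of $|z|=r$, uniformly for $s\le Dm$.

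By Lemma 6 and (7),
$$K^\vartheta\Theta_K-K'^\vartheta\Theta_{K'}=o(s^\vartheta).$$
The two rows share their first $k\gg s$ coefficients, so they differ by $o(s^{1/2})$ and their derivatives by $o(s^{3/2})$. By (8), the two values of $\bar\partial f^+$ then differ by $o(s^{1/2})$. Also, $|(K^\vartheta\Theta_K)^+|=O(s^{-\vartheta})$ by (3) and (8). The identity $\Theta b=-\bar\partial f^+$ yields
$$K^{-\vartheta}b_K-K'^{-\vartheta}b_{K'}=o(s^{1/2-\vartheta}).$$
By (9) and $\rho<\rho'$, this also holds in $L^\rho$.

Apply (12) to this difference, with $R=I$, after discarding $\lfloor\delta m\rfloor$ rows. The discarded rows cost $O(\delta m)$. The range $s>Dm$ costs $O(mD^{1-\rho/(2\alpha)})$, and the range $s\le Dm$ costs $o(m)$. The reversed rows are treated in the same way.

Steps 1–3 apply to both lengths, and the triangle inequality for $\Delta$ finishes the proof. ∎

### E. Passage to the limit

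**Lemma 8.** *For fixed $\gamma$, $\mathcal E_K(\gamma)/K$ converges in $L^2$ to a number $\mathcal E_\infty(\gamma)$.*

*Proof.* Since $0\le T\le I$, it suffices to treat $K^{-1}\operatorname{Tr}T^j$. For $j=1$ it equals $N-1$. For $j\ge2$, with the Dirichlet kernel $D_K$ and cyclic indices,
$$\operatorname{Tr}T^j=\int_{\mathbb T^j}\operatorname{Tr}\big(\Pi(\theta_1)\cdots\Pi(\theta_j)\big)\prod_iD_K(\theta_i-\theta_{i+1}).$$
Put $\theta_i=\theta_1+t_i/K$. We have $|D_K(t/K)|/K\lesssim1/(1+|t|)$ for $|t|\le\pi K$, and this bound lies in $L^{j/(j-1)}(\mathbb R)$. By Young's inequality, restricting the $t_i$ to a large bounded set changes $K^{-1}\operatorname{Tr}T^j$ by a uniformly small amount.

For fixed $(t_i)$, the Gaussian vector $(h(e^{\mathrm i\theta_i}))_i$ has a limiting law that does not depend on $\theta_1$. The vectors at two distinct base points are asymptotically independent. Bounded convergence shows that the mean converges and the variance vanishes. ∎

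*Proof of Theorem 1(b), (c).* Let $\gamma,m\to\infty$. Fix $A$ at least as large as in Lemma 7, and put $K'=\lceil Am\rceil$. The ratio $\gamma'$ attached to $(K',m)$ tends to $A^{1/\alpha}$. Since $\mathcal E_K/K$ is $N$-Lipschitz in $\gamma$, Lemma 8 gives
$$\Phi(X_{K',m})/m\to c(A):=A\,\mathcal E_\infty(A^{1/\alpha}).$$
Eventually $K\ge Am$, so Lemma 7 gives
$$\limsup\ \mathbb E\Big(\sqrt{\Phi(X_{K,m})/m}-\sqrt{c(A)}\Big)^2\le\varepsilon .$$
This holds for every sufficiently large $A$. Hence $c(A)$ has a finite limit $c_N$, and $\mathcal E_K(\gamma)/m\to c_N$ in $L^1$. The lower bound $\mathbb E\,\mathcal E_K(\gamma)\gtrsim m$ shows that $c_N>0$.

The convex functions $\lambda\mapsto\mathcal E_K(\lambda\gamma)/m$ converge pointwise in probability to $c_N\lambda^{-\alpha}$, so their derivatives converge too. The rest of (b) follows from
$$\mathcal E_K(\gamma,\lambda)=\mathcal E_K(\lambda\gamma)-(\lambda-1)\,\lambda\,\partial_\lambda\mathcal E_K(\lambda\gamma).$$
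For (c), we have $\beta(\tau)=\mathcal E_\infty(\gamma)/(N\tau)$, and we have just shown that $\gamma^\alpha\mathcal E_\infty(\gamma)\to c_N$. ∎

*Proof of Theorem 2.* (a) Take $m=j$. The integral of $(1+\lambda t)^{-1}$ against $m^{-1}\sum_i\delta_{\gamma d_i}$ tends in probability to $c_N\lambda^{-\alpha}$. This is the transform of the measure with distribution function $c_Nt^\alpha\sin(\pi\alpha)/(\pi\alpha)$. Apply the continuity theorem for Stieltjes transforms along almost surely convergent subsequences. It shows that $\gamma d_j$ tends to the point where this distribution function equals $1$.

(b) By Lemma 7 with $m=1$, the sequence $\phi(X_{K,1})$ is Cauchy in mean square in $\ell^2$. Since $X_{K,m}=m^{1/(2\alpha)}X_{K,1}$, (13) shows that the operator norm of $X_{K,1}$ exceeds $m^{-1/(2\alpha)}$ with probability $O(m)$. These norms are therefore tight. It follows that the squared singular values $K^{-1/\alpha}/d_j$ converge in probability in $\ell^1$. Lemma 5 shows that each limit is positive. ∎

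## V. Conclusion

For long i.i.d. Rayleigh channels, the long-frame error of the optimized semi-blind subspace estimator exceeds that of an all-pilot frame by a factor of order $\tau^{-1/N}$. At high SNR, this factor has an exact asymptotic constant as $\tau\to0$. The law comes from the small eigenvalues $d_j\asymp(j/K)^{N/(N-1)}$, which are generated by the two ends of the impulse response.

We have not found a closed form for $c_N$. Our lower bound holds for every window, whereas attainment is proved for long windows.

## Appendix A: Proof of Lemma 1

Write a stacked window as $\mathcal T\mathbf x_k+\mathbf n_k$. Under our hypotheses, $\mathcal T=\mathcal T(h)$ has full column rank [13]. First-order perturbation of the noise projector gives
$$\hat\Pi_M\mathcal T=-\frac1p\sum_k\Pi_M\mathbf n_k(\mathbf x_k+\mathcal T^+\mathbf n_k)^*+o_P(p^{-1/2}).$$
Let $\mathcal D$ send a block matrix to the sequence of its block-diagonal sums. The symbol–noise and noise–noise terms are uncorrelated, as are terms with different lags. Therefore
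$$g^*\mathcal Mg=\|\mathcal Ag\|^2+\sigma^2\big\|\mathcal D(\Pi_M\mathcal T(g)\mathbf W\mathcal T^+)\big\|^2,\qquad\mathcal Ag=\mathcal D(\Pi_M\mathcal T(g)\mathbf W).$$

The sequence $\mathcal Ag$ is a sum of shifted noise-subspace vectors, so it is orthogonal to every shift of $h$. View it as a function on $\mathbb T$, and let $\mathcal Bg=\Pi g$. Then $Q=\mathcal A^*\mathcal B$ and $T=\mathcal B^*\mathcal B$. Consequently,
$$(I+\lambda\gamma Q)^{-1}\,[\,I,\ \lambda\sqrt\gamma\,\mathcal A^*]$$
is a left inverse of $g\mapsto(g,\sqrt\gamma\,\mathcal Bg)$. Its squared $S_2$ norm is at most the trace in (1). It is also at least that of the pseudo-inverse, which is $\mathcal E_K(\gamma)$. This proves the lower bound.

Now take $\mathbf W=\mathcal T^*\mathcal T(\mathcal T^*\mathcal T+\sigma^2I)^{-1}$. Then $\mathbf W$ and $\mathbf W\mathcal T^+$ are bounded uniformly in $M$. After padding with $NL$ zero rows, filtering matrices differ from block circulants by matrices of bounded rank. The two arguments of $\mathcal D$ therefore equal block circulants with the smooth symbols
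$$\omega\,\Pi g\qquad\text{and}\qquad\omega\,\Pi g\,h^*/|h|^2,$$
up to errors of bounded rank and norm. The image of such an error under $\mathcal D$ has norm $O(\sqrt M)$. Hence
$$Q/M\to T_\omega,\qquad\mathcal M/M^2\to T_{\omega^2(1+\sigma^2/|h|^2)}=T_\omega .$$
The choice $\lambda=1/M$ proves the upper bound. For $\mathbf W=I$ and $\sigma\to0$, the second term of $\mathcal M$ disappears, and the same argument applies with $\omega=1$. ∎

## Appendix B: Proof of Lemma 3

Since $N\ge2$ and $F_1$ is an independent standard Gaussian vector, $F$ has no zero almost surely.

By unitary invariance, we may take $e_k$ deterministic in proving (7). Let $D_j$ be the squared norm of the constant term at type $j$. Then
$$D_{j+1}=D_j+|\xi|^2,\qquad e_{j+1}=\big(\sqrt{D_j}\,e_j+\xi\big)/\sqrt{D_{j+1}},$$
where $\xi$ is a fresh standard Gaussian vector in $e_j^\perp$. The sum of two independent Gamma variables is independent of their ratio. By induction, $D_j$ is independent of $(e_k,\dots,e_j)$.

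Start from a fixed unit vector $y_k$, and define
$$y_{j+1}=B_j(z)^*y_j,\qquad a_j=e_j^*y_j,\qquad Z_j=|y_j|^2-|a_j|^2 .$$
Let $c=\sqrt{D_j/D_{j+1}}$. Let $\varsigma$ be the conjugate coordinate of $\xi/\sqrt{D_{j+1}}$ along $y_j-a_je_j$, or along any direction in $e_j^\perp$ if that vector vanishes. Then
$$a_{j+1}=c\bar za_j+\varsigma\sqrt{Z_j},$$
$$Z_{j+1}=(1-|\varsigma|^2)Z_j+r^2(1-c^2)|a_j|^2-2c\sqrt{Z_j}\operatorname{Re}(\bar za_j\bar\varsigma).$$

The pair $(c,\varsigma)$ is independent of $(a_j,Z_j)$, and its law is invariant under $\varsigma\mapsto-\varsigma$. We have $1-c^2\preceq1/j$, and $|\varsigma|^2$ has the law $\mathrm{Beta}(1,(N-1)(j+2))$. In particular,
$$\big\|1-|\varsigma|^2\big\|_\nu=1-2\vartheta/j+O(j^{-2}).$$

For $\nu\ge2$, the smoothness inequality of $L^\nu$ [14] gives $\|X+Y\|_\nu^2\le\|X\|_\nu^2+(\nu-1)\|Y\|_\nu^2$ whenever $X+Y$ and $X-Y$ have the same law. Apply it to both recursions, with $A_j=\|a_j\|_{2\nu}^2$ and $Y_j=\|Z_j\|_\nu$. In the second, complete the square to absorb the term $O(A_jY_j/j)$. This gives
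$$A_{j+1}\le\Big(1-\frac1s\Big)A_j+\frac{CY_j}j,\qquad Y_{j+1}\le\Big(1-\frac{2\vartheta}j+\frac C{j^2}\Big)Y_j+\frac{CA_j}j.$$

Put $W_j=Y_j+2CsA_j/j$ and $j_0=\max(k,\lceil2s\rceil)$. Since $2\vartheta\le1$, for $j\ge j_0$ we obtain
$$W_{j+1}\le\big(1-2\vartheta/j+C's/j^2\big)W_j .$$
As $W_{j_0}\lesssim1$, it follows that $Y_j\lesssim(j_0/j)^{2\vartheta}$. For $J\ge2j_0$, iterating the first inequality from $\lceil J/2\rceil$ gives
$$A_J\lesssim e^{-J/(2s)}+(s/J)(j_0/J)^{2\vartheta}.$$
Thus $|y_J|\preceq(j_0/J)^\vartheta$, which is trivial for $J<2j_0$. Letting $y_k$ range over a basis proves (7).

Taking $J=K-1$ bounds $|\Theta|$, because frames are contractions. Next, $|q|\le P[|F|]\preceq\sqrt K$. The bound on $F'$ follows from its conditional variance.

Finally, given $\mathcal F$, the vector $F(z)$ is Gaussian with mean $F_0$ and covariance between $tI$ and $2tI$, where $t=\sum_{i=1}^{K-k-1}r^{2i}$. For $\nu<2N$, its conditional moment of order $-\nu$ is therefore $\lesssim(|F_0|^2+t)^{-\nu/2}$. Average over $F_0$ and use $1+t\gtrsim\mu$. ∎

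## Appendix C: Proof of Lemma 5

We use the kernel
$$G(z,\zeta)=\frac{1-|z|^2}{\pi(z-\zeta)(1-\bar z\zeta)},\qquad|G|\lesssim\frac1{|z-\zeta|}\min\Big(1,\frac1{s|z-\zeta|}\Big).$$
If $|\zeta|=r'$ and $\theta$ is the angle between $z$ and $\zeta$, then $|z-\zeta|\gtrsim|r-r'|+r'|\theta|$. Hence, on the circle $|\zeta|=r'$,
$$r'\|G\|_{L^1}\lesssim1+\log_+\frac1{s|r-r'|},\qquad r'\|G\|_{L^\rho}\lesssim|r-r'|^{1/\rho-1}.\tag{14}$$

Let $w$ range over polynomials of degree less than $n=5j$. Suppose that $v=P_{\mathcal W}(\zeta f^+w)$ is orthogonal to the eigenvectors for $d_0,\dots,d_{j-1}$. Its minimal extension $U$ in (6) then has norm at most $d_j^{-1/2}\|f^+w\|$. The function $\zeta f^+w-U$ has no frequencies in $[-L,0]$, so its positive-frequency part $\zeta u$ solves $fu=w$. By (5),
$$\|H_bw\|\le2d_j^{-1/2}\|f^+w\|\tag{15}$$
on a subspace of codimension at most $j$. The operator $E_0:w\mapsto f^+w$ satisfies $\mathbb E\|E_0\|_{S_2}^2\lesssim n/K$.

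Now let $u=f^+w+\Theta\psi$ be the minimal solution, so that $\|\psi\|=\|H_bw\|$. Take an integer $s$ with $n\le s\le K$. The Cauchy–Pompeiu formula, applied to $\zeta^s\psi(\zeta)(1-|z|^2)/(1-\bar z\zeta)$, gives
$$z^s\psi(z)=P[\zeta^s\psi](z)+\int_{\mathbb D}G(z,\zeta)\,\zeta^sb(\zeta)w(\zeta)\,dA.$$
Let $f_{<n}$ be the truncation of $f$ to degree below $n$. For $i<n$, the $i$th coefficient of $w$ is $\int_{|z|=r}z^{-i}f_{<n}u$, and $r^{-s}\le4$. Substitution gives
$$w=E_1\psi+E_2w,$$
where $E_1$ comes from the Poisson term, and $E_2$ from $f^+w$ and the area term.

Each of the $n$ rows of $E_1$ has norm $\lesssim\|f_{<n}\Theta\|_{L^2(|z|=r)}$. By (8),
$$\mathbb E\|E_1\|_{S_2}^2\lesssim n^2(s/K)^{2\vartheta}.$$
The operator $E_2$ is an integral of rank-one maps $w\mapsto w(\zeta)(z^{-i})_{i<n}$, each of norm at most $4n$. Use (8), (9) and (14), with $t=s(1-r')$:
$$\mathbb E\|E_2\|_{S_1}\lesssim\frac{n^{3/2}}{\sqrt s}\Big[1+\int_0^\infty\Big(1+\log_+\frac1{|t-1|}\Big)e^{-t}t^{\vartheta-1/2}dt\Big]\lesssim\frac{n^{3/2}}{\sqrt s}.$$

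By Markov's inequality, the three Schatten bounds hold up to a factor depending on $\delta$, with probability at least $1-\delta$. Require the inputs of $E_0,E_1,E_2$ to be orthogonal to their $j$ leading right singular vectors. Together with (15), these are at most $4j<n$ linear conditions, so some $w\ne0$ meets them all. For this $w$,
$$\|w\|\le C\Big[\sqrt{\frac j{Kd_j}}\Big(\frac sK\Big)^\vartheta+\sqrt{\frac js}\,\Big]\|w\|,$$
where $C$ depends only on $\delta$ and $N$. Take $s=5j\lceil4C^2\rceil$. If $s\le K$, we obtain $d_j\le C_\delta(j/K)^{1+2\vartheta}$, and $1+2\vartheta=1/\alpha$. If $s>K$, the claim follows from $d_j\le1$. ∎

## Appendix D: Proof of Lemma 6

Let $F$ be the row after $k$ steps, and write $e=e_k$. For any row with frame $\Theta$, put $\Sigma=\Theta(z)\Theta(z)^*$. We first show that
$$\kappa^{-2}\Sigma(F)-(I-ee^*)\to0\quad\text{in probability}.\tag{16}$$

*Interpolation.* Given $\mathcal F$, let $\check F$ be an independent copy of $F$, and let $U$ be a unitary matrix fixing $e$. For $0\le\varphi\le\pi/2$, set
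$$F^\varphi=F_0+(F-F_0)\cos\varphi+(\check F-F_0)U\sin\varphi .$$
Each $F^\varphi$ has type $k$. Almost surely none has a zero: for $\varphi<\pi/2$, a zero would confine the Gaussian vector $F_1\in\mathbb R^{2N}$ to a smooth image of the three real parameters $(z,\varphi)$.

Multiplication by $F^\varphi$ is thus a smooth family of surjections $\mathcal L:H^2(\mathbb C^N)\to H^2$. The projector $\mathcal P$ onto $\ker\mathcal L$ satisfies
$$\dot{\mathcal P}=-\mathcal L^+\dot{\mathcal L}\mathcal P-(\mathcal L^+\dot{\mathcal L}\mathcal P)^*,$$
and its kernel function is $\Theta(\zeta)\Theta(z)^*/(1-\bar z\zeta)$. The operator $\mathcal L^+$ is given by (4), with $\psi(z)=\frac1\pi\int bw\,dA/(z-\zeta)$. Hence $\dot\Sigma=-Y-Y^*$, where
$$Y=F^+(z)\dot F(z)\Sigma+\Theta(z)\,\mathcal I\,\Theta(z)^*,\qquad\mathcal I=\int_{\mathbb D}G(z,\zeta)\,b(\zeta)\dot F(\zeta)\Theta(\zeta)\,dA,$$
and all quantities refer to $F^\varphi$.

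*Size of the derivative.* By (8), $|\Theta(z)|\preceq\kappa$, and the first term of $Y$ has mean norm $O(\kappa^2\sqrt{s/k})$. To bound $\mathcal I$, split $\dot F$ into two parts.

Its last $k$ coefficients contribute $\preceq\sqrt k\,|\zeta|^{K/2}$ to $\dot F(\zeta)$. By (9) and the first bound in (14), their contribution to $\|\mathcal I\|_\rho$ is $O(\sqrt{k/K})$.

Its coefficients of index $1,\dots,K-k-1$ are standard Gaussian and independent of $F^\varphi$. Condition on $F^\varphi$. The standard deviation of their contribution on one circle is bounded by (11), applied to the entries of $G\,b\otimes\Theta$. By (9) and the second bound in (14), with $t=s(1-r')$, their total contribution to $\|\mathcal I\|_\rho$ is
$$\lesssim\int_0^\infty\frac{|t-1|^{1/\rho-1}\,t^{-1/\rho}}{1+tk/s}\,dt .$$
This tends to zero as $k/s\to\infty$, by dominated convergence.

Hölder's inequality and integration over $\varphi$ now give, uniformly in $U$,
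$$\mathbb E\big|\Sigma(F)-U^*\Sigma(\check F)U\big|=o(\kappa^2).$$

*Identification of the limit.* Average over Haar distributed $U$. This gives
$$\kappa^{-2}\Sigma(F)=a(I-ee^*)+a'ee^*+o_P(1),$$
with tight random scalars $a,a'\ge0$. We have $F(z)=F_0+O_P(\sqrt s)$ and $|F_0|^2/((N-1)k)\to1$. The relation $F(z)\Sigma=0$ therefore forces $a'\to0$.

Next,
$$\log\big(|q(z)|^2/K\big)=P\big[\log(|f|^2/K)\big](z).$$
The integrand has mean $\log\chi$ and constant finite variance. Its covariance at $\zeta,\zeta'$ tends to zero as $K|\zeta-\zeta'|\to\infty$, because the Gaussian correlation does. The Poisson kernel is at most $2s=o(K)$, so $|q(z)|^2/K\to\chi$ in probability.

By (3), the product of the nonzero eigenvalues of $\kappa^{-2}\Sigma(F)$ now tends to $1$. Hence $a\to1$, which proves (16). By (8), the convergence holds in every moment.

*Constancy in $z$.* Apply (16) at the origin. After multiplication by a constant unitary matrix, $\kappa^{-1}\Theta^{(k)}(0)-E\to0$ in mean square. Finally, Parseval's identity gives
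$$\int_{|z|=r}\|\Theta^{(k)}(z)-\Theta^{(k)}(0)\|_{S_2}^2=\int_{|z|=r}\|\Theta^{(k)}(z)\|_{S_2}^2-\|\Theta^{(k)}(0)\|_{S_2}^2 .$$
By (16), both terms on the right have mean $(N-1+o(1))\kappa^2$. ∎
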